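# A Short Proof of Unimodality for Local Optima Smoothing in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local optima smoothing averages the values returned by local searches against a kernel. Its theoretical support is a theorem of Addis, Locatelli and Schoen. On the real line, a single-funnel step function, smoothed by a positive, continuously differentiable, log-concave density, becomes monotonic or unimodal.

In this paper we prove that theorem, under its original assumptions, from one chain of inequalities: in the derivative of the smoothed function, the contribution of the ascending steps has a relative growth rate at least as large as that of the descending steps. The shortest earlier argument known to us passes through the monotone likelihood ratio property of log-concave densities. Ours omits that step, and compares two weighted averages instead. The same chain gives the companion results on uniqueness and existence of the minimum, under their additional assumptions.

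**Keywords:** global optimization, smoothing transformation, funnel, log-concavity, unimodality

## 1 Introduction: smoothing and the preservation of unimodality

Suppose that a function $f$ with many local minima is to be minimized, and let $L(x)$ be the value reached by a local search started at $x$. For an ideal local search, $L$ is constant on each basin of attraction, so its derivative does not indicate where better basins lie. Basin-hopping [Wales and Doye, 1997] explores $L$ by random perturbations, while continuation methods [Moré and Wu, 1997] smooth $f$ itself. The proposal of [Addis et al., 2003] is to smooth $L$. Their main result, Theorem 1, states that in one dimension a smooth, positive, log-concave kernel creates no spurious minima in a single funnel.

This result belongs to a classical family. A density is log-concave exactly when its convolution with every unimodal density is unimodal [Ibragimov, 1956]. The usual explanation has two steps. First, the translates of a log-concave density have monotone likelihood ratios; see [Saumard and Wellner, 2014, Proposition 2.3]. Second, kernels with monotone likelihood ratios preserve the property of changing sign at most once [Karlin, 1968, Athey, 2002]. Applied to the jumps of $L$, these steps give the shortest earlier proof that we know. A related argument uses the logarithmic derivative of the kernel, but only at points where the sign might change [DeMarzo et al., 2005]. It is not conclusive by itself unless the inequalities are strict, as discussed in [Orrillo, 2026].

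Here we take the logarithmic derivatives of the positive and negative contributions separately. They can be compared at every point, directly from the hypothesis, so neither likelihood ratios nor strictness are needed.

The ingredients have precedents. Dividing the positive terms of a sum by its negative terms is a familiar way to prove Descartes' rule of signs for one sign change. Monotone ratios of functions of opposite signs are the basis of [Quah and Strulovici, 2012]. Weighted averages of logarithmic derivatives appear in the converse part of [Orrillo, 2026, Theorem 2]. Our contribution is the direct proof assembled from these ideas, which relies on none of the cited results.

## 2 Smoothing a single funnel

### 2.1 Theoretical framework

Let $-\infty=a_0<a_1<\dots<a_{N-1}<a_N=+\infty$, and consider the step function

$$L(x)=V_i\qquad\text{for } a_{i-1}\le x<a_i,\quad i=1,\dots,N. \tag{1}$$

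It is a *single funnel* if, for some $\ell\in\{1,\dots,N\}$,

$$V_1>\dots>V_\ell<\dots<V_N. \tag{2}$$

Let $g$ be a probability density with distribution function $F$. The transform of $L$ is

$$H(x)=\langle L\rangle_g(x)=\int_{\mathbb R}L(y)\,g(x-y)\,dy .$$

For symmetric kernels this is the transform of [Addis et al., 2003]. We need symmetry only in Theorem 4. A log-concave density with support $\mathbb R$ is positive everywhere, since $\{g>0\}$ is then a dense interval.

We call $H$ *unimodal* if there are real numbers $\alpha\le\beta$ such that $H'<0$ on $(-\infty,\alpha)$, $H'=0$ on $[\alpha,\beta]$ and $H'>0$ on $(\beta,+\infty)$. In particular, every stationary point is then a global minimum point.

### 2.2 The main theorem

**Theorem 1** *Let $g$ be a continuously differentiable, log-concave probability density with support $\mathbb R$, and let the step function (1) satisfy (2). Then $H$ is monotonic or unimodal.*

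**Proof** A unit jump at $a_i$ has transform $F(x-a_i)$, so

$$H(x)=V_1+\sum_{i=1}^{N-1}(V_{i+1}-V_i)F(x-a_i).$$

Put $u_i(x)=|V_{i+1}-V_i|\,g(x-a_i)>0$. By (2),

$$H'=U-D,\qquad\text{where}\quad D=\sum_{i=1}^{\ell-1}u_i,\quad U=\sum_{i=\ell}^{N-1}u_i .$$

If either sum is empty, $H$ is monotonic. Otherwise let $\psi=g'/g$, which is nonincreasing by assumption. Since $u_i'(x)=\psi(x-a_i)u_i(x)$, the quotients $D'/D$ and $U'/U$ are weighted averages of the numbers $\psi(x-a_i)$, over $i<\ell$ and over $i\ge\ell$ respectively. Hence

$$\frac{D'(x)}{D(x)}\;\le\;\psi(x-a_{\ell-1})\;\le\;\psi(x-a_\ell)\;\le\;\frac{U'(x)}{U(x)}. \tag{3}$$

Thus the continuous function $R=\log U-\log D$, which has the same sign as $H'$, is nondecreasing. If it takes both signs, $H$ is unimodal. If it does not, $H$ is monotonic. $\square$

The same proof covers positive log-concave densities that are not differentiable. Such a $g$ is continuous, and $\log g$ has a finite, nonincreasing right derivative $\psi$. Then (3) holds for right derivatives, and a continuous function with nonnegative right derivative is nondecreasing.

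### 2.3 Uniqueness, existence and location of the minimum

We now recover the other three theorems of [Addis et al., 2003], with the same numbering. Some degenerate cases must be excluded: a constant $L$ has no unique minimum point, and the transform of a nonconstant monotonic $L$ has no minimum at all. We state these exclusions explicitly.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $N\ge2$ and that $g$ is strictly log-concave. Then $H$ has at most one stationary point, and hence at most one minimum point.*

**Proof** If one of the sums $U$, $D$ is empty, the other is positive and $H'$ has no zero. Otherwise the middle inequality of (3) is strict, so $R$ is strictly increasing. $\square$

The same middle inequality controls the behavior at infinity.

**Theorem 3** *Under the assumptions of Theorem 1, suppose that $1<\ell<N$ and that*

$$\lim_{x\to-\infty}\frac{g'(x)}{g(x)}=+\infty,\qquad \lim_{x\to+\infty}\frac{g'(x)}{g(x)}=-\infty .$$

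*Then $H$ is unimodal, and so attains its minimum.*

**Proof** By (3), $R'(x)\ge\psi(x-a_\ell)-\psi(x-a_{\ell-1})$. Therefore

$$R(x)+\int_{x-a_\ell}^{x-a_{\ell-1}}\psi(t)\,dt$$

is nondecreasing. The interval of integration has fixed positive length, so the integral tends to $\mp\infty$ as $x\to\pm\infty$. It follows that $R(x)\to\pm\infty$ as $x\to\pm\infty$, and $R$ takes both signs. $\square$

Gaussian kernels satisfy the conditions on $g$ in both theorems. So, when $1<\ell<N$, a Gaussian transform has exactly one minimum point.

The last result locates the minimum when the kernel is concentrated. As in the original paper the tool is Chebyshev's inequality. We apply it to the values of $H$, which gives an explicit threshold.

**Theorem 4** *Under the assumptions of Theorem 1, suppose that $1<\ell<N$ and that $g$ is symmetric about $0$ with variance $\sigma^2$. Put*

$$w=\frac{a_\ell-a_{\ell-1}}2,\qquad \delta=\min\{V_{\ell-1},V_{\ell+1}\}-V_\ell,\qquad M=\max_i V_i-V_\ell .$$

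*If $\sigma^2<\delta w^2/(2M)$, then $H$ is unimodal and all its minimum points lie in $(a_{\ell-1},a_\ell)$.*

**Proof** Let $Z$ have density $g$, so that $H(x)=\mathbb E\,L(x-Z)$. At the midpoint $m$ of the bottom step,

$$H(m)\le V_\ell+M\,\mathbb P(|Z|\ge w)\le V_\ell+M\sigma^2/w^2<V_\ell+\delta/2 .$$

If $x\notin(a_{\ell-1},a_\ell)$, then by symmetry $x-Z$ misses the bottom step with probability at least $1/2$. Hence $H(x)\ge V_\ell+\delta/2>H(m)$. So $H$ is not monotonic, and Theorem 1 shows that it is unimodal. The same inequality places its minimum points in $(a_{\ell-1},a_\ell)$. $\square$

## 3 Comments on earlier proofs

Write $d_i=V_{i+1}-V_i$ and assume $1<\ell<N$. All the arguments below start, as ours does, from $H'(x)=\sum_i d_i\,g(x-a_i)$. They differ in how they control its sign.

**The original proof.** In [Addis et al., 2003] the origin is moved to the middle of the bottom step, and $H'$ is divided by $g$. Each quotient $g(x-a_i)/g(x)$ is differentiated, and the direction of its monotonicity is matched with the sign of $d_i$. Limits and bounds for $H$ are then used to identify stationary points as minima. The proof in Section 2.2 needs no reference point, no quotients of translates and no information at infinity.

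**The likelihood ratio proof.** One first deduces from log-concavity that, for $x<y$, the ratios $r_i=g(y-a_i)/g(x-a_i)$ are nondecreasing in $i$. One then subtracts the ratio at the sign change:

$$H'(y)-r_\ell H'(x)=\sum_i d_i\,(r_i-r_\ell)\,g(x-a_i)\ge0 .$$

The inequality follows by checking the signs on each side of $\ell$. A recent presentation for general kernels is [Orrillo, 2026, Theorem 1]. Our proof has no counterpart of the first step, because (3) uses the monotonicity of $g'/g$ as it stands. The second step, which compares two points through a signed sum, is replaced by the fact that an average lies between its extreme terms.

**The argument at stationary points.** If $H'(x)=0$, then

$$H''(x)=\sum_i d_i\,\bigl[\psi(x-a_i)-\psi(x-a_\ell)\bigr]\,g(x-a_i)\ge0 .$$

This is the computation behind [DeMarzo et al., 2005, Lemma 5], as presented in [Orrillo, 2026, Theorem 2]. Theorem 1 allows $\log g$ to be affine on intervals, so equality can occur, and a further argument is needed to exclude a degenerate maximum. Inequality (3) holds at every $x$, so this case needs no separate treatment.

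## 4 Conclusions

The one-dimensional unimodality theorem for local optima smoothing follows from the comparison (3) of two weighted averages. The gap between those averages also yields Theorems 2 and 3. Most steps of the original proof disappear. The saving over the likelihood ratio proof, which is already short and rests on the same ordering of the translates of $g$, is smaller: one intermediate lemma and the auxiliary identity in two points. Like the original results, ours concern one variable only.
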